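# Exact-Rank Fair PCA: Sample Complexity at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA seeks one $r$-dimensional subspace for $k$ groups. A group's disparity error is its reconstruction loss minus the loss of its own best subspace. We determine, up to logarithmic factors, how many samples are needed to come within $\epsilon$ of the fairest subspace of dimension exactly $r$. The data lie in the unit ball, the learner chooses which group to sample, computation is unrestricted, and the bounds are worst-case over the ambient dimension. They are tight when $k$ exceeds a constant, $r\gtrsim\log^2k$ and $\epsilon\lesssim r^{-3/2}/\log^2k$.

Let $m=\min\{k,r\}$. If the groups' optimal losses are known, minimizing the largest pairwise gap between disparity errors takes $\tilde\Theta((r+km)/\epsilon^2)$ samples, and minimizing the largest disparity error takes $\tilde\Theta((r+km^2/r)/\epsilon^2)$. The convex relaxation needs only $\tilde O((r+k)/\epsilon^2)$. If the optimal losses are unknown, both problems take $\tilde\Theta(kr/\epsilon^2)$ samples, which is enough to run PCA on every group separately. The upper bounds rest on a convexity theorem for the Grassmannian.

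## 1 Introduction

A subspace learned by PCA can represent some groups in the data much better than others. Samadi et al. (2018) and Tantipongpipat et al. (2019) address this with a semidefinite relaxation, which they round to a subspace with a few extra dimensions. Kamani et al. (2019) keep the dimension exactly $r$. They introduce the pairwise disparity error and optimize it by a multi-objective gradient method. They leave two questions open: whether the subspace can be learned from stochastic gradients, and whether one can avoid first learning a local subspace for every group.

Both questions concern how much the groups can share. Learning one principal subspace to accuracy $\epsilon$ takes about $r/\epsilon^2$ samples, so treating the groups separately takes $kr/\epsilon^2$. For convex problems with known objectives, adaptive sampling reduces such a product to a sum. Fair PCA has two features that could prevent this. The set of rank-$r$ projections is not convex, and the objective involves $k$ unknown optimal losses.

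We find the cost of each feature. Table 1 summarizes the results.

| Output | Local optimal losses | Criterion | Samples $\times\ \epsilon^2$ | Reference |
|---|---|---|---|---|
| Relaxed solution | known | pairwise or worst | $O(r+k\log k)$ | standard; Lemma 2 |
| Rank $\le r+2\sqrt{k+1}$ | known | worst | $\tilde O(r+k)$ | Corollary 1 |
| **Rank $r$** | known | worst | $\tilde\Theta(r+km^2/r)$ | Theorems 3, 4 |
| **Rank $r$** | known | pairwise | $\tilde\Theta(r+km)$ | Theorems 2, 4 |
| **Rank $r$** | unknown | pairwise or worst | $\tilde\Theta(kr)$ | Theorems 2, 5 |

*Table 1. Here $m=\min\{k,r\}$, and tildes hide powers of $\log(kr/\epsilon)$. The $\tilde\Theta$ entries hold for $k\ge C$, $r\ge C\log^2k$ and $\epsilon\le c/(r^{3/2}\log^2k)$. The individual theorems cover wider ranges.*

**Contributions.** In the setting and range of Table 1:

- We determine the sample complexity of exact-rank fair PCA with known local losses. Up to logarithms, it costs no more than a single PCA precisely when $k\lesssim r^{1/2}$ for pairwise disparity, and when $k\lesssim r^{2/3}$ for worst disparity.
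- We show that extra dimensions have statistical value. For worst disparity with known local losses and $k=r$, allowing $O(\sqrt r)$ of them lowers the cost from about $r^2/\epsilon^2$ to about $r/\epsilon^2$.
- We show that when the local losses are unknown, joint learning saves at most a logarithmic factor in samples over learning every local subspace.
- We prove that if $0\preceq X\preceq I$, $\operatorname{tr}X=r$ and $\operatorname{tr}(X-X^2)\ge p$, then any $p$ linear measurements of $X$ are matched exactly by a rank-$r$ projection.

## 2 Related Work

Most theory for fair PCA is computational. Tantipongpipat et al. (2019) prove NP-hardness when $k$ is part of the input. They also bound the number of fractional eigenvalues of an extreme relaxed solution by $O(\sqrt k)$, extending Barvinok (1995) and Pataki (1998). Song et al. (2024) give further hardness and bicriteria results. On the statistical side, Fries et al. (2026) prove consistency and asymptotic guarantees for worst-case PCA, including the disparity objective. We know of no earlier matching bounds in $k$ and $r$ at exact rank.

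Our sampling model is that of multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). Additive sample bounds are known there for convex classes and for randomized predictors, and Lemma 2 is a version of that argument. The closest lower bound is due to Zhang et al. (2024). They construct a hypothesis class, a union of $k$ branches, on which deterministic proper learners pay the product of $k$ and the dimension. We borrow the idea of hiding one good branch among $k$. Here the class is fixed, so the groups themselves must create the branches. Theorem 1 limits how far they can do so, which produces the intermediate rates. Our lower bounds also use the hardness of tolerant testing (Valiant and Valiant, 2011; Canonne et al., 2022).

Theorem 1 is a finite-dimensional relative of the Lyapunov theorems of Akemann and Anderson (1991). Topological arguments for the convexity of quadratic images appear in Gutkin et al. (2004) and Agrachev and Lerario (2012). Our proof also uses the classical link between subspace iteration and Schubert cells (Ammar and Martin, 1986). The random walk in Lemma 3 follows Lovett and Meka (2015) and Bansal (2019).

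## 3 Problem Formulation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Projections are orthogonal. An eigenvalue is *fractional* if it lies in $(0,1)$. The letters $c$ and $C$ denote small and large positive absolute constants. Throughout, $k\ge2$, $1\le r<d$ and $0<\epsilon\le1/2$.

### 3.1 PCA

Group $i$ is an unknown distribution on the unit ball of $\mathbb R^d$, with second moment $\Sigma_i=\mathbb E\,xx^\top$. Let $\mathcal P$ be the set of rank-$r$ projections. The reconstruction loss and the local optimal loss are
$$\mathcal L_i(P)=\langle\Sigma_i,I-P\rangle,\qquad \ell_i=\min_{P\in\mathcal P}\mathcal L_i(P).$$
The first formula defines $\mathcal L_i$ on all symmetric matrices.

### 3.2 Fair PCA

**Definition 1 (Fairness criterion).** The disparity error of group $i$ is $\mathcal E_i=\mathcal L_i-\ell_i$. A *criterion* is a function
$$F(X)=\max_j\Big\{\sum_i w_{ji}\,\mathcal E_i(X)-b_j\Big\}$$
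with at most $2k^2$ terms and known coefficients satisfying $\sum_i|w_{ji}|\le2$ and $|b_j|\le1$.

Our two main examples are the *pairwise disparity* and the *worst disparity*,
$$\Delta=\max_{i,j}(\mathcal E_i-\mathcal E_j),\qquad M=\max_i\mathcal E_i.$$
Another is $\max\{\sum_i\pi_i\mathcal E_i-b,\ \Delta\}$, where $\pi_i$ are the group proportions. As $b$ varies, its minimizers include every Pareto optimal trade-off between total loss and pairwise disparity.

Every criterion is convex, and $|F(X)-F(Y)|\le2\max_i|\langle\Sigma_i,X-Y\rangle|$.

**Definition 2 (Learner).** A learner with budget $N$ draws at most $N$ independent samples, choosing the group for each draw adaptively. For every $d$ and every instance, with probability at least $9/10$, it must return $P\in\mathcal P$ with
$$F(P)\le F^*+\epsilon,\qquad F^*=\min_{\mathcal P}F.$$
It is *informed* if it is given $\ell_1,\dots,\ell_k$, and *uninformed* otherwise.

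## 4 Exact-Rank Fair Subspace

### 4.1 The relaxation and its limitations

The convex hull of $\mathcal P$ is the Fantope
$$\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=r\}.$$
A few measurements can separate a point of $\mathcal F$ from every projection. For example, take $d=2r$ and $X=I/2$. No projection has the same first row as $X$, since it would have the eigenvalue $1/2$. This example uses $d$ measurements and has $\operatorname{tr}(X-X^2)=d/4$.

### 4.2 Existence

This obstruction disappears when $X$ is fractional enough.

**Theorem 1 (Exact realization).** Let $X\in\mathcal F$ have eigenvalues $x_1\ge\dots\ge x_d$, and let $A_1,\dots,A_p$ be symmetric matrices. Suppose that one of the following holds:

1. $\operatorname{tr}(X-X^2)\ge p$;
2. $\sum_{a>r+p}x_a\ge\sqrt p$ and $\sum_{a\le r-p}(1-x_a)\ge\sqrt p$.

Then some $P\in\mathcal P$ satisfies $\langle A_i,P\rangle=\langle A_i,X\rangle$ for all $i$.

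*Proof.* See Appendix A.

By the example above, the first condition is sharp up to a factor of four.

### 4.3 Localization

From now on, $p=k+1$. For $P_0\in\mathcal P$, let $\mathcal G(P_0)$ be the set of $P\in\mathcal P$ for which some projection $W$ of rank at most $2p$, commuting with $P_0$, satisfies
$$\|P-P'\|_{\rm F}^2\le48\sqrt p,\qquad\text{where }P'=P_0(I-W)+WPW.\tag{1}$$
Such a $P$ nearly agrees with $P_0$ outside $2p$ dimensions. In particular, $\|P-P_0\|_{\rm F}\le9\sqrt p$.

**Lemma 1 (Localization).** Let $X_0\in\mathcal F$ have at most $2\sqrt p$ fractional eigenvalues, and let $P_0$ project onto its top $r$ eigenvectors. For every criterion, some $P\in\mathcal G(P_0)$ has $F(P)\le\max\{F(X_0),F^*\}$.

*Proof.* See Appendix B.

So even when the relaxation is not tight, its solution locates a good projection within a radius that does not depend on $r$.

## 5 Adaptive Sampling

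### 5.1 Stochastic gradient descent for the relaxation

**Lemma 2 (Convex learning).** Let $\mathcal K$ be a nonempty compact convex subset of $\{0\preceq X\preceq I,\ \operatorname{tr}X\le2r\}$. Given the $\ell_i$ and $O((r+k\log k)/\epsilon^2)$ adaptive samples, one can find $X\in\mathcal K$ with $F(X)\le\min_{\mathcal K}F+\epsilon$, with probability $0.99$.

**Lemma 3 (Rounding from samples).** Let $0\preceq X\preceq I$. With $O(k\log^2k/\epsilon^2)$ samples one can find $0\preceq X'\preceq I$ that has the same trace as $X$, has range inside that of $X$, and has at most $2\sqrt p$ fractional eigenvalues. With probability $0.99$, $\max_i|\langle\Sigma_i,X'-X\rangle|\le\epsilon$.

*Proofs.* See Appendix C.

### 5.2 Exact-rank fair PCA

**Algorithm 1.**

1. Apply Lemma 2 with $\mathcal K=\mathcal F$.
2. Apply Lemma 3 to the result, obtaining $X_0$. Let $P_0$ project onto its top $r$ eigenvectors.
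3. Draw $n$ fresh samples per group. Let $\hat P$ minimize the empirical criterion over $\mathcal G(P_0)$.
4. (Only for Theorem 3.) Learn $O(k)$ useful directions orthogonal to $\hat P$, and tilt $\hat P$ slightly towards them.

**Theorem 2 (General criteria).** Every criterion has an informed learner with budget $O((r+k^2)/\epsilon^2)$ and an uninformed learner with budget $O(k(r+\log k)/\epsilon^2)$.

The worst disparity allows a smaller $n$. Step 3 may then overfit, but we show that this happens only if variance is left in a few directions outside $\hat P$. Step 4 recovers enough of that variance. It gives up part of $O(k)$ random directions inside $\hat P$, each of which carries variance only $\tilde O(1/r)$.

**Theorem 3 (Worst disparity).** If $\epsilon\le r^{-1/3}$, then $M$ has an informed learner with budget $\tilde O((r+km^2/r)/\epsilon^2)$.

*Proofs.* See Appendix D.

### 5.3 Comparison with extra dimensions

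**Corollary 1.** Given the $\ell_i$ and $O((r+k\log^2k)/\epsilon^2)$ adaptive samples, one can find a projection $P$ of rank at most $r+2\sqrt{k+1}$ with $M(P)\le M^*+\epsilon$, with probability $9/10$.

*Proof.* Run Steps 1 and 2 with accuracy $\epsilon/2$, and let $P$ project onto the range of $X_0$. Then $P\succeq X_0$, so $M(P)\le M(X_0)$. ∎

## 6 Lower Bounds

### 6.1 Known local losses

**Theorem 4 (Cost of exact rank).** Let $k\ge C$ and $r\ge C\log^2k$.

(a) If $\epsilon\le c/(r\log^2k)$, every informed learner for $\Delta$ has budget at least
$$\frac c{\epsilon^2}\Big(r+\frac{km}{\log^2k}\Big).$$

(b) If $\epsilon\le c/(r^{3/2}\log^2k)$, every informed learner for $M$ has budget at least
$$\frac c{\epsilon^2}\Big(r+\frac{km^2}{r\log^3k}\Big).$$

In the construction, some groups force any good projection to select one of $\Omega(k)$ test groups. The selected group is at a disadvantage, and at most one test group has data that can compensate for it. The learner must find that group. A relaxed solution need not select one.

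### 6.2 Unknown local losses

**Theorem 5 (Cost of the local losses).** Let $r\ge C\log^2k$ and $\epsilon\le c$. Every uninformed learner for $\Delta$ or $M$ has budget at least $ckr/(\epsilon^2\log r)$, even if it may return any point of $\mathcal F$.

*Proofs.* See Appendix E. All the hard instances have $d\le2r$.

## 7 Conclusion

At high accuracy, exact rank and unknown local losses each have a polynomial statistical cost. For $r^{1/2}\ll k\ll r$ with known local losses, equalizing the disparity errors is also harder than minimizing the largest one. We have not determined the complexity at coarser accuracy, or the exact logarithmic factors. Step 3 is a nonconvex search, and we make no claim about its running time.

## A Proof of Theorem 1

Write $A(y)=\sum_iy_iA_i$ for $y\in\mathbb R^p$. We use two standard facts (van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. The union of a semialgebraic family has dimension at most that of the parameter set plus the largest dimension of a member.

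**A generic starting subspace.** For $\theta\in S^{p-1}$, select semialgebraically an orthonormal eigenbasis $v_1,\dots,v_d$ of $A(\theta)$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. For $U\in\mathbb R^{d\times r}$, put
$$\rho_t=\operatorname{rank}\big([v_1,\dots,v_t]^\top U\big),\qquad\rho_0=0.$$
For fixed $\theta$, $t$ and $\rho\le\min\{t,r\}$, the matrices $U$ with $\rho_t=\rho$ form a set of codimension $(t-\rho)(r-\rho)$. If this is at least $p$, the union over $\theta$ still has positive codimension. We can therefore fix $U$ of rank $r$ such that
$$(t-\rho_t)(r-\rho_t)\le p-1\qquad\text{for all }\theta\text{ and }t.$$

**Majorization.** Let $S_t=x_1+\dots+x_t$. We claim that $S_t\le\rho_t$. This is clear if $\rho_t=\min\{t,r\}$. Otherwise $g=r-\rho_t$ and $h=t-\rho_t$ are positive integers with $gh\le p-1$.

Under the first hypothesis,
$$t+r-2\rho_t=g+h\le gh+1\le p\le\sum_ax_a(1-x_a)\le(t-S_t)+(r-S_t),$$
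which gives the claim.

Under the second, note that $|t-r|=|h-g|<p$. If $g\le h$, then $r-S_t\ge\sqrt p>g$. If $h<g$, then $t-S_t\ge\sqrt p>h$. Either inequality gives the claim.

Let $T=\{t:\rho_t>\rho_{t-1}\}$. The $r$ rows $v_t^\top U$ with $t\in T$ are linearly independent. By Ky Fan's inequality, $s_t=\sum_{a\le t}v_a^\top Xv_a\le S_t$, and $s_d=\rho_d=r$. Summation by parts gives
$$\sum_{t\in T}\alpha_t-\langle A(\theta),X\rangle=\sum_{t<d}(\alpha_t-\alpha_{t+1})(\rho_t-s_t)\ge0.\tag{2}$$

**A fixed point.** Let $P(y)\in\mathcal P$ project onto the range of $e^{A(y)}U$. It is continuous in $y$, and
$$\langle A(\theta),P(\tau\theta)\rangle=\frac{d}{d\tau}\,\frac12\log\det\big(U^\top e^{2\tau A(\theta)}U\big).$$
By Cauchy–Binet, the determinant equals $\sum_{|J|=r}D_J^2\exp(2\tau\sum_{t\in J}\alpha_t)$, where $D_J$ is the minor formed by the rows $v_t^\top U$, $t\in J$. The derivative above is therefore nondecreasing in $\tau$ and tends to $\max_{D_J\ne0}\sum_{t\in J}\alpha_t$. Since $D_T\ne0$, (2) shows that this limit is at least $\langle A(\theta),X\rangle$.

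Put $\Psi(y)=(\langle A_i,P(y)-X\rangle)_{i\le p}$ and fix $\delta>0$. The open sets $\{\theta:\theta\cdot\Psi(\tau\theta)>-\delta\}$ increase with $\tau$ and cover the sphere. By compactness, one of them, say for $\tau=R>0$, is the whole sphere.

The continuous field $\Psi(y)+\delta y/R$ thus points outward on $\|y\|=R$. By Brouwer's theorem it vanishes at some $y$ in the ball, and there $\|\Psi(y)\|\le\delta$. Let $\delta\to0$ and use the compactness of $\mathcal P$. ∎

## B Proof of Lemma 1

Let $P^*$ minimize $F$ on $\mathcal P$. By the principal-angle decomposition, $\mathbb R^d$ is an orthogonal sum of planes and a subspace on which $P^*=P_0$. In plane $a$, the two projections have rank one and their ranges make an angle $\phi_a$, where $\pi/2\ge\phi_1\ge\phi_2\ge\dots>0$.

Let $W$ project onto the first $p$ planes, or onto all of them if there are fewer. Put
$$A=P_0(I-W),\qquad B=(I-P_0)(I-W),$$
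$$g(X)=\langle A,I-X\rangle+\langle B,X\rangle,\qquad\tau=\sum_{a>p}\sin^2\phi_a.$$
Then $g(P^*)=2\tau$. The matrix $X_0-P_0$ has trace norm at most $2\sqrt p$, so $g(X_0)\le2\sqrt p$.

For any projection $P$, the matrix $E=P-A-WPW$ satisfies
$$AE=-A(I-P),\qquad BE=BP,\qquad WEW=0.$$
Hence $\|AE\|_{\rm F}^2+\|BE\|_{\rm F}^2=g(P)$, and by symmetry $\|E\|_{\rm F}^2\le2g(P)$. So $P\in\mathcal P$ belongs to $\mathcal G(P_0)$ whenever $g(P)\le24\sqrt p$. If $\tau\le12\sqrt p$, we take $P=P^*$.

Otherwise, let $t=6\sqrt p/\tau<1/2$ and $X=(1-t)X_0+tP^*$. In plane $a$, the matrix $(1-t)P_0+tP^*$ has eigenvalues $\xi_a\le1/2$ and $1-\xi_a$, where
$$\xi_a(1-\xi_a)=t(1-t)\sin^2\phi_a.$$
For that matrix, both sums in the second hypothesis of Theorem 1 equal $\sum_{a>p}\xi_a\ge t\tau/2=3\sqrt p$. Replacing it by $X$ changes each sum by at most $2\sqrt p$.

Theorem 1 therefore applies to $X$ and the $p$ matrices $\Sigma_1,\dots,\Sigma_k,B-A$. It gives $P\in\mathcal P$ with
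$$F(P)=F(X)\le\max\{F(X_0),F^*\},\qquad g(P)=g(X)\le2\sqrt p+2t\tau=14\sqrt p.\qquad∎$$

## C Proofs of Lemmas 2 and 3

Given $n$ fresh samples per group, let $\hat\Sigma_i$ be the empirical second moment and $R_i=\hat\Sigma_i-\Sigma_i$. Since $\mathbb E\|R_i\|_{\rm F}^2\le1/n$, McDiarmid's inequality gives, with probability $0.999$,
$$\max_i\|R_i\|_{\rm F}=O\big(\sqrt{\log k/n}\big).\tag{3}$$

**Proof of Lemma 2.** Write $F=\max_jf_j$ with $f_j$ affine. We run $S$ epochs of $B$ steps each. In epoch $s$, fix a probability vector $y_s$ on the terms, and run projected stochastic gradient descent on $\sum_jy_{sj}f_j$ over $\mathcal K$, continuing from the previous iterate.

The gradient is $-\sum_iv_i\Sigma_i$ for a known $v$ with $\|v\|_1\le2$. Draw $i$ with probability proportional to $|v_i|$, and draw $x$ from group $i$. Then $-\|v\|_1\operatorname{sign}(v_i)xx^\top$ is an unbiased estimate of the gradient, with Frobenius norm at most 2.

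Let $\bar X_s$ be the average iterate of epoch $s$. The diameter of $\mathcal K$ is at most $2\sqrt r$, so the regret bound for online gradient descent gives
$$\mathbb E\,\frac1S\sum_{s,j}y_{sj}f_j(\bar X_s)\le\min_{\mathcal K}F+O\big(\sqrt{r/(SB)}\big).$$

At the end of each epoch, draw one sample from every group. This gives unbiased estimates in $[-3,3]$ of all the $f_j(\bar X_s)$, which we use to update $y_s$ by exponential weights. Let $\bar X$ be the average of the $\bar X_s$. The regret bound for exponential weights and Azuma's inequality give
$$\mathbb E\,F(\bar X)\le\mathbb E\,\frac1S\sum_{s,j}y_{sj}f_j(\bar X_s)+O\big(\sqrt{\log k/S}\big).$$
Take $S=\lceil C\log k/\epsilon^2\rceil$ and $B=\lceil r/\log k\rceil$, and apply Markov's inequality to $F(\bar X)-\min_{\mathcal K}F\ge0$. The number of samples is $S(B+k)$. ∎

**Proof of Lemma 3.** Take $n=\lceil C\log^2k/\epsilon^2\rceil$. Suppose the current matrix has $\nu>2\sqrt p$ fractional eigenvalues, so that $\nu\ge4$. Consider the symmetric matrices supported on the corresponding eigenspace and orthogonal to $I,\hat\Sigma_1,\dots,\hat\Sigma_k$. They form a space of dimension $D\ge\nu^2/2-p\ge\nu^2/4$.

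Run standard Brownian motion in this space until an eigenvalue reaches 0 or 1, and repeat. After at most $d$ phases we reach $X'$ with $\nu\le2\sqrt p$. The trace is preserved and the range never grows.

The quantity $\mu=\operatorname{tr}(X_t-X_t^2)$ lies in $[0,\nu/4]$ and has drift $-D$. By Itô's formula and concavity, $\arctan\mu$ has drift at most $-D/(1+\mu^2)\le-2$. The expected total duration is therefore at most 1, and the duration is at most 1000 with probability $0.999$.

Finally, $\langle\Sigma_i,X_t-X\rangle=-\langle R_i,X_t-X\rangle$ is a martingale with quadratic variation at most $t\|R_i\|_{\rm F}^2$. The Gaussian tail bound for continuous martingales and (3) give $\max_i|\langle\Sigma_i,X'-X\rangle|=O(\log k/\sqrt n)\le\epsilon$ with probability $0.99$. ∎

## D Proofs of Theorems 2 and 3

It suffices to reach error $O(\epsilon)$. After Steps 1 and 2, with probability $0.98$, Lemma 1 gives $P^\sharp\in\mathcal G(P_0)$ with $F(P^\sharp)\le F^*+O(\epsilon)$. Both $P_0$ and $P^\sharp$ are independent of the later samples.

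### D.1 Proof of Theorem 2

Suppose $\mathcal G\subseteq\mathcal P$ lies within Frobenius distance $\rho$ of a fixed projection. Then $\sup_{P\in\mathcal G}|\langle R_i,I-P\rangle|$ has mean at most $(1+\rho)/\sqrt n$, and one sample changes it by at most $1/n$. So with probability $0.99$, it is $O((\rho+\sqrt{\log k})/\sqrt n)$ for all $i$.

For $\mathcal G(P_0)$ we have $\rho=9\sqrt p$. Thus $n=\lceil k/\epsilon^2\rceil$ gives $F(\hat P)\le F(P^\sharp)+O(\epsilon)$, which proves the first bound.

For $\mathcal G=\mathcal P$ we have $\rho=\sqrt{2r}$. Thus $n=\lceil(r+\log k)/\epsilon^2\rceil$ estimates every $\mathcal L_i(P)$, and hence every $\ell_i$, to within $O(\epsilon)$. Minimizing the empirical criterion proves the second bound. ∎

### D.2 Proof of Theorem 3

If $k>r/30$, use the second bound of Theorem 2. Otherwise set
$$\Lambda=C\log(r/\epsilon),\qquad\lambda=\min\Big\{\frac{\epsilon r}{k\Lambda^2},\ \epsilon\sqrt k,\ \frac1\Lambda\Big\},\qquad n=\Big\lceil\frac{k\Lambda}{\lambda\epsilon}\Big\rceil.$$
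Then $\epsilon^2kn=\tilde O(k^3/r+k^{3/2}+\epsilon k^2)$. By the weighted AM–GM inequality and $\epsilon\le r^{-1/3}$, this is $\tilde O(r+k^3/r)$. Also, $n\ge\sqrt k\,\Lambda/\epsilon^2$.

**Concentration.** For $J\subseteq[k]$, let $\Sigma_J$ and $R_J$ denote the sums over $i\in J$. Let $\Pi_J$ be $P_0$ plus the projection onto the top $5p$ eigenvectors of $\Sigma_J$ compressed to $\ker P_0$. If $d-r\le5p$, let $\Pi_J=I$. With probability $0.99$, for all $i$ and $J$,
$$\|R_i\|_{\rm F}\le\epsilon k^{-1/4},\quad|\operatorname{tr}R_i|\le\epsilon,\quad|\langle R_i,P^\sharp\rangle|\le\epsilon,\quad\langle R_J,\Pi_J\rangle\le\epsilon|J|,\tag{4}$$
$$\pm R_i\preceq\lambda\Sigma_i+(\epsilon/k)I.\tag{5}$$

The bounds in (4) follow from (3) and Hoeffding's inequality. For the last one, a given $J$ fails with probability at most $e^{-2n|J|\epsilon^2}$, and there are at most $k^{|J|}$ sets of its size.

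For (5), we use Tropp (2015, Theorem 7.7.1). If $Z_j$ are independent centered symmetric matrices with $\|Z_j\|\le L$ and $\sum_j\mathbb EZ_j^2\preceq V$, then for $t\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_jZ_j\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).$$
Put $L=\lambda^2n/\Lambda$ and $y=(\Sigma_i+I/L)^{-1/2}x$. Then $\|y\|^2\le L$ and $\mathbb E\,yy^\top\preceq I$. Take $Z_j=\pm(y_jy_j^\top-\mathbb E\,yy^\top)$, and let $V$ be $nL\,\mathbb E\,yy^\top$ with its top eigenvalue raised to $nL$. For $t=\lambda n$, the failure probability is at most $4(1+L)e^{-3\Lambda/8}$. Outside these events, $\pm R_i\preceq\lambda(\Sigma_i+I/L)$, and $\lambda/L\le\epsilon/k$.

By (4) and the empirical optimality of $\hat P$,
$$\mathcal E_i(\hat P)\le M^*+O(\epsilon)+\langle R_i,\hat P\rangle\qquad\text{for all }i.\tag{6}$$

**Overfitting leaves variance outside $\hat P$.** Put
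$$N=I-\hat P,\qquad\mathcal Q=\{Q:0\preceq Q\preceq N,\ \operatorname{tr}Q\le7p\},\qquad\kappa(\Sigma)=\max_{Q\in\mathcal Q}\langle\Sigma,Q\rangle.$$
We claim that
$$\langle R_J,\hat P\rangle\le5\lambda\,\kappa(\Sigma_J)+O(\epsilon|J|)\qquad\text{for every }J.\tag{7}$$

Take $W$ and $P'$ from (1) for $\hat P$, and let $E=\hat P-P'$. Let $T$ project onto the sum of the ranges of $\Pi_J$ and $W$, and let $Y=T-P_0(I-W)$. Then $T-\Pi_J$ and $Y$ are projections of ranks at most $2p$ and $7p$.

With $N'=I-P'$, we have $T-P'=N'Y=YN'$. In the sequence
$$N'Y,\qquad NY=NNY,\qquad NN'Y=NYN',\qquad NYN,$$
consecutive matrices are within Frobenius distance $\|E\|_{\rm F}$. Hence
$$\hat P=\Pi_J+(T-\Pi_J)-NYN+E',\qquad\|E'\|_{\rm F}\le4\|E\|_{\rm F}=O(k^{1/4}).$$
Since $NYN\in\mathcal Q$, (4) and (5) give
$$\langle R_J,\hat P\rangle\le\lambda\langle\Sigma_J,T-\Pi_J\rangle+\lambda\kappa(\Sigma_J)+O(\epsilon|J|).$$

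Let $\sigma_j$ denote the $j$th singular value. By the definition of $\Pi_J$,
$$\langle\Sigma_J,T-\Pi_J\rangle\le2p\,\sigma_{5p+1}\big(\Sigma_J^{1/2}(I-P_0)\big)^2.$$
Now $I-P_0=N+E+(P'-P_0)$, and the last term has rank at most $2p$. Weyl's inequalities for sums and products bound this singular value by
$$\sigma_{p+1}(\Sigma_J^{1/2}N)+\sigma_{p+1}(\Sigma_J^{1/2})\,\sigma_{p+1}(E)\le\sqrt{\frac{\kappa(\Sigma_J)}p}+\sqrt{\frac{48|J|}{p^{3/2}}}.$$
Thus $\langle\Sigma_J,T-\Pi_J\rangle\le4\kappa(\Sigma_J)+192|J|/\sqrt p$. Since $\lambda\le\epsilon\sqrt k$, this proves (7).

**One correction serves all groups.** For a probability vector $y$ on $[k]$, let $\Sigma_y=\sum_iy_i\Sigma_i$ and $J_t=\{i:y_i>t\}$. Then $y=\int_0^1\mathbf 1_{J_t}\,dt$ and $\kappa(\Sigma_{J_t})\le\kappa(\Sigma_y)/t$. Integrate (7) over $t\ge\epsilon/k$, and use $\langle R_J,\hat P\rangle\le k$ for smaller $t$. With $\omega=\lambda\Lambda\le1$, we obtain
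$$\sum_iy_i\langle R_i,\hat P\rangle\le\omega\,\kappa(\Sigma_y)+O(\epsilon).$$
By (6) and the minimax theorem,
$$\min_{Q\in\mathcal Q}M(\hat P+\omega Q)\le M^*+O(\epsilon).$$

Apply Lemma 2 to $\mathcal K=\hat P+\omega\mathcal Q$. Then apply Lemma 3 to the resulting $Q$, and take an orthonormal basis of the range of its output. This yields orthonormal vectors $u_1,\dots,u_s\in\ker\hat P$, with $s\le9p$, such that
$$M\Big(\hat P+\omega\sum_au_au_a^\top\Big)\le M^*+O(\epsilon).\tag{8}$$

**Returning to rank $r$.** For $a=1,\dots,s$, choose $z_a$ uniformly among the unit vectors in the range of $\hat P$ that are orthogonal to $z_1,\dots,z_{a-1}$ and to all $\hat\Sigma_iu_a$. This subspace has dimension at least $r-k-s\ge r/2$. Replacing each $z_a$ by $\sqrt{1-\omega}\,z_a+\sqrt\omega\,u_a$ gives the rank-$r$ projection
$$P=\hat P+\omega\sum_a(u_au_a^\top-z_az_a^\top)+\sqrt{\omega(1-\omega)}\sum_a(z_au_a^\top+u_az_a^\top).$$

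Given the earlier choices, $z_a^\top w$ is subgaussian with variance proxy $O(\|w\|^2/r)$ for every fixed $w$. Since $\operatorname{tr}\Sigma_i\le1$, it follows that with probability $0.99$, for all $i$ and $a$,
$$z_a^\top\Sigma_iz_a=O\Big(\frac{\log k}r\Big),\qquad|z_a^\top\Sigma_iu_a|=|z_a^\top R_iu_a|=O\Big(\|R_iu_a\|\sqrt{\frac{\log k}r}\Big).$$
So $M(P)$ exceeds the left side of (8) by at most
$$O\Big(\frac{\omega s\log k}r+\sqrt{\frac{s\log k}r}\,\max_i\|R_i\|_{\rm F}\Big)=O(\epsilon),$$
by the choice of $\lambda$ and (4). The failure probabilities sum to less than $1/10$. ∎

## E Proofs of Theorems 4 and 5

### E.1 Detecting one unusual distribution

Let $u$ be uniform on a set of size $S$. Call a distribution $\pi$ on this set *close* if $\|\pi-u\|_1\le\eta/100$, and *far* if $\|\pi-u\|_1\ge\eta$.

We use the following case of the lower bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2 of the arXiv version). For $S\ge C$ and $\eta\le c$, distinguishing close from far with error probability at most $1/5$ needs more than $n_0=\lfloor cS/(\eta^2\log S)\rfloor$ samples.

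**Lemma 4.** Consider $J$ distributions. Under the *null*, all are close. Under the *alternative*, one is far and the others are close. An adaptive algorithm that distinguishes these cases with error at most $1/8$ needs a budget of at least $Jn_0/16$.

*Proof.* By the minimax theorem, there is a finitely supported prior on close and far distributions under which every $n_0$-sample test errs with probability at least $0.19$. Let $\mu_0$ be this prior conditioned on being close.

Given an algorithm with budget $B$, we test $\pi$ as follows. Place $\pi$ at a uniformly random position, and fill the other positions with independent draws from $\mu_0$. Answer "far" if the algorithm requests more than $n_0$ samples of $\pi$ or declares the alternative.

If $\pi$ is far, the error is at most $1/8$. If $\pi\sim\mu_0$, its position is independent of the run, so by Markov's inequality the error is at most $1/8+B/(Jn_0)$. Hence $B/(Jn_0)\ge0.19-1/8>1/16$. ∎

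Below, a group with second moment $\sum_vw_vvv^\top$, where the $v$ are unit vectors and $\sum_vw_v\le1$, draws $v$ with a random sign with probability $w_v$, and draws 0 otherwise. We write $Q[v]=v^\top Qv$.

### E.2 Proof of Theorem 4

**The term $r/\epsilon^2$.** Let $\mathbb R^{2r}$ have orthonormal basis $e_a,e_a'$, $a\in[r]$. For uniformly random signs $\sigma_a$ and $\theta=4\epsilon$, let
$$\Sigma_1=\frac1{2r}\sum_a\big((1+\theta\sigma_a)e_ae_a^\top+(1-\theta\sigma_a)e_a'e_a'^\top\big).$$
All other groups are zero. The $\ell_i$ do not depend on $\sigma$. Both criteria have minimum 0 and equal $\theta(1-Y)/2$, where
$$Y=\frac1r\sum_a\sigma_a(P[e_a]-P[e_a'])\in[-1,1].$$
A learner must have $Y\ge1/2$ with probability $9/10$, so $\mathbb EY\ge0.35$. Flipping one sign changes the law of $N$ samples by at most $3N\theta^2/r$ in Kullback–Leibler divergence. Pinsker's inequality then gives $\mathbb EY\le\sqrt{3N\theta^2/(2r)}$. Thus $N\ge cr/\epsilon^2$.

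**The main construction.** Set
$$h=\lfloor\log_2(k/4)\rfloor,\qquad q=\min\{r,\lfloor k/(32h)\rfloor\},\qquad S=\lfloor q/4\rfloor.$$
The hypotheses ensure that $q\ge C\log^2k$, $S\ge q/5$ and $h+2S\le q$. Let $\alpha=1$ for $\Delta$, and $\alpha=q/(10r)$ for $M$. Put
$$\gamma=40\epsilon/\alpha,\qquad\eta=16\gamma,\qquad\beta=2h\gamma.$$
The bounds on $\epsilon$ make $\eta$ and $\beta$ smaller than any required constant.

The ambient space is $\mathcal W\oplus\mathcal Z$, with $\dim\mathcal Z=r-q$. The space $\mathcal W$ has an orthonormal basis of $q$ pairs $e_a,e_a'$. Write $f_a^\pm=(e_a\pm e_a')/\sqrt2$. The first $h$ pairs are *switches*. Another $S$ pairs form a set $T$, and each of these is assigned its own *companion* among the remaining pairs.

For a distribution $\pi$ on $T$ and $s\in\{\pm\}^h$, define
$$H(\pi)=\frac14\sum_{a\in T}\Big(\pi_af_a^+f_a^{+\top}+\frac1Sf_a^-f_a^{-\top}\Big),\qquad G_s=\frac1h\sum_{a\le h}f_a^{s_a}f_a^{s_a\top}.$$
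The groups have the following second moments.

- *Guards:* $\frac\alpha2vv^\top$. Here $v$ is either a basis vector of $\mathcal W$, or $(b\pm b')/\sqrt2$ with $b$ a basis vector of a switch and $b'$ a basis vector of a different pair.
- *Padding:* $\alpha H(u)+\Pi_{\mathcal Z}/(2r)$, where $\Pi_{\mathcal Z}$ projects onto $\mathcal Z$.
- *Floor:* $\alpha(1-8\beta)H(u)$.
- *Tests:* $\alpha\big((1-4\beta)H(\pi^s)+(\beta+\gamma)G_s\big)$ for each $s\in\{\pm\}^h$, with $\pi^s$ unknown.

There are at most $10hq+2+2^h\le k$ groups, and we repeat a guard to reach $k$. Each has trace at most 1 and rank at most $r$, so every $\ell_i$ is zero.

For $P\in\mathcal P$, the projection $Q=I-P$ has rank $q$. Call $\mathcal E_i(P)/\alpha=\langle\Sigma_i,Q\rangle/\alpha$ the *value* of group $i$. Put $t=\langle H(u),Q\rangle$ and $x=\langle\Pi_{\mathcal Z},Q\rangle$. For close $\pi$,
$$|\langle H(\pi),Q\rangle-t|\le\|\pi-u\|_1/8\le\gamma/50.\tag{9}$$
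Let $v_0=2\beta$ for $\Delta$, and $v_0=1/4$ for $M$.

**Under the alternative, $F^*\le\alpha v_0$.** Let $\pi^{s^*}$ be far, and let $z\in[0,1]^T$. Define $Q$ as the projection onto the span of:

- $f_a^{s^*_a}$ for each switch $a$;
- $\sqrt{z_a}f_a^++\sqrt{1-z_a}f_{\bar a}^+$ and $\sqrt{1-z_a}f_a^-+\sqrt{z_a}f_{\bar a}^-$ for each $a\in T$ with companion $\bar a$;
- $f_a^+$ for each remaining pair.

Every guard and the padding group have value $1/4$, and the floor has value $1/4-2\beta$. Test $s$ has value
$$\frac14+\gamma+\frac{1-4\beta}4\,(\pi^s-u)\cdot z-(\beta+\gamma)\frac{\operatorname{dist}(s,s^*)}h,$$
where $\operatorname{dist}$ is the Hamming distance. Since $(1-4\beta)\eta/8\ge\gamma$, we can choose $z$ so that test $s^*$ has value exactly $1/4$. By (9), all other tests then have values in $[1/4-2\beta,1/4]$. This proves the claim for both criteria.

**A good projection selects a test.** Suppose that $x\le\delta_1\le1$, that $|Q[b]-1/2|\le\delta_1$ for all basis vectors $b$ of $\mathcal W$, and that $|b^\top Qb'|\le\delta_2$ whenever $(b\pm b')/\sqrt2$ are guards.

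For a switch $a$, expand $Q[e_a]=\|Qe_a\|^2$ in coordinates. Since $\|\Pi_{\mathcal Z}Qe_a\|^2\le x$,
$$(e_a^\top Qe_a')^2\ge\tfrac14-2\delta_1-2q\delta_2^2.$$
Off-diagonal entries of a projection are at most $1/2$ in absolute value, so $|e_a^\top Qe_a'|\ge2(e_a^\top Qe_a')^2$. Let $s_a$ be the sign of $e_a^\top Qe_a'$. Then
$$\langle G_s,Q\rangle\ge1-\xi,\qquad\xi=5\delta_1+4q\delta_2^2.\tag{10}$$

**Under the null, $F(P)>\alpha(v_0+\gamma/10)$ for every $P\in\mathcal P$.** Suppose this fails for some $P$.

*Criterion $\Delta$.* All values are within $\delta=3\beta$ of each other.

- Comparing the guards $(b\pm b')/\sqrt2$ gives $|b^\top Qb'|\le\delta$.
- Since $t$ is an average of guard values, the padding group gives $x\le2r\delta$.
- The numbers $Q[b]$ are within $2\delta$ of their mean $(q-x)/(2q)$.

So we may take $\delta_1=3r\delta$ and $\delta_2=\delta$. The bound on $\epsilon$ gives $\xi=O(rh\epsilon)\le1/(100h)$. Also $t\ge1/4-\xi$. By (9) and (10), the value of test $s$ exceeds that of the floor by at least
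$$4\beta t+(\beta+\gamma)(1-\xi)-\frac\gamma{50}\ge2\beta+\gamma-6\beta\xi-\frac\gamma{50}\ge2\beta+0.86\gamma.$$
This is a contradiction.

*Criterion $M$.* All values are at most $1/4+\delta$, where now $\delta=\gamma/10$. Thus $Q[b]\le1/2+2\delta$ for each basis vector $b$ of $\mathcal W$. These $2q$ numbers sum to $q-x$, so
$$t\ge\frac{S-x-4q\delta}{4S}\ge\frac14-\frac{5x}{4q}-5\delta.$$
The padding group has value $t+5x/q\le1/4+\delta$. Hence $x\le1.6q\delta$ and $t\ge1/4-7\delta$.

The same sum gives $Q[b]\ge1/2-6q\delta$, and the guards then give $|b^\top Qb'|\le8q\delta$. Since $q\delta=40\epsilon r$, the bound on $\epsilon$ gives $\xi=O(\epsilon r+\epsilon^2r^3)\le1/(100h)$. By (9) and (10), test $s$ has value at least
$$(1-4\beta)t+(\beta+\gamma)(1-\xi)-\frac\gamma{50}\ge\frac14+\gamma-7\delta-2\beta\xi-\frac\gamma{50}\ge\frac14+0.24\gamma.$$
This is again a contradiction.

**The reduction.** Simulate a learner with budget $N$. Each of its draws requires a sample from some $\pi^s$ with probability at most $\alpha$. Abort if more than $100\alpha N$ such samples are required, which has probability at most $0.01$.

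Then estimate $F(P)/\alpha$ for its output $P$ to within $\gamma/40$, with probability $0.99$. This takes $O(\log k/\gamma^2)$ fresh samples from each $\pi^s$. Comparing the estimate with $v_0+\gamma/16$ distinguishes the null from the alternative with error at most $0.12$. Since $2^h\ge k/8$, Lemma 4 gives
$$100\alpha N+O\Big(\frac{k\log k}{\gamma^2}\Big)\ge\frac{ckq}{\gamma^2\log k}.$$
As $q\ge C\log^2k$, the second term on the left can be absorbed. Hence $N\ge c\,\alpha kq/(\epsilon^2\log k)$. Substituting $q\ge cm/\log k$ and the two values of $\alpha$ proves (a) and (b). ∎

### E.3 Proof of Theorem 5

Take $d=2r$, $S=r$ and $\eta=20\epsilon$. For $i<k$, let
$$\Sigma_i=\frac12\sum_{a\le r}\Big(\pi^i_ae_ae_a^\top+\frac1re_a'e_a'^\top\Big),$$
and let $\Sigma_k=I/(2r)$. Then $\mathcal E_k=0$ on $\mathcal F$, so $\Delta=M$ there.

For $X\in\mathcal F$, put
$$V_i(X)=\langle\Sigma_i,X\rangle-\tfrac12=\tfrac12\sum_a(\pi^i_a-1/r)X[e_a].$$
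We have $|V_i(X)|\le\|\pi^i-u\|_1/4$, and some rank-$r$ projection attains $V_i=\|\pi^i-u\|_1/4$. Thus
$$\mathcal E_i(X)=\tfrac14\|\pi^i-u\|_1-V_i(X).$$

Under the null, $\max_iV_i(X)\le\eta/400=0.05\epsilon$ for every $X$.

Under the alternative, the far group's own optimal subspace shows that $F^*\le\eta/200$. A successful output therefore has $\max_iV_i(X)\ge\eta/4-\eta/200-\epsilon=3.9\epsilon$.

A further $O(k\log k/\epsilon^2)$ samples estimate all the $V_i(X)$ to within $\epsilon$ with probability $0.99$, which distinguishes the two cases. Lemma 4 gives
$$N+O\Big(\frac{k\log k}{\epsilon^2}\Big)\ge\frac{ckr}{\epsilon^2\log r}.$$
Since $r\ge C\log^2k$, the second term on the left can be absorbed. ∎
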